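# A Sharp Head Threshold for Replacing ReLUs with Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an attention-only network on $n$ tokens needs $m/\log_2 n$ heads to apply $m$ independent ReLUs to each token with polynomially bounded weights, whatever its depth and width. With fewer heads, error $\epsilon$ requires weights $\exp(\epsilon^{-\Omega(1)})$, even in $L_1$. The threshold is sharp: one layer with $\lceil(1+o(1))m/\log_2 n\rceil$ heads needs only weights $O(1/\epsilon)$. Exponential weights do break it: two layers with $O(\lceil m/n\rceil)$ heads succeed with weights $\exp(O(1/\epsilon))$. For a generic ReLU layer on a long sequence, the threshold is set by the largest number of kinks through one point. The main technique is a search over scales, by complex analysis, for one at which a softmax network has no more branches than a hardmax network.

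## 1 Introduction

We study how many ReLUs a softmax attention head can replace. Hu, Liu, Chen, Wu and Liu [1] show that attention needs no feed-forward layer to be a universal approximator. Their starting point is that $H$ heads on $n$ tokens approximate one truncated ReLU per token with error $O(1/(nH))$, by selecting among fixed anchors. Huben and Morris [2] approximate a ReLU layer arbitrarily well with one head per neuron.

A head computes $n$ exponentials per token, which suggests that it could replace about $n$ neurons. As a selector it makes one $n$-way choice per token, which suggests only $\log_2 n$ neurons. We show that both counts are correct, and that the size of the weights decides which one applies.

**Contributions.**

- **A Lower Bound at Every Depth.** Suppose more than $n^{nH}$ affine pieces of the target meet at a point. Then $H$ heads with total weight $B$ have error at least $(\log B)^{-O(1)}$.
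- **Matching Constructions.** For a generic ReLU layer whose largest number of kinks through a point is $s$, polynomial weights require $s/\log_2 n$ heads. When $n$ is a sufficiently large power of two, this is correct to within ten heads after rounding up.
- **The Power of Exponential Weights.** With exponential weights, two single-head layers replace any ReLU layer of width below $n/2$. One layer cannot beat the logarithmic count with any weights. No depth gives more than $O(n)$ independent ReLUs per head.

**Roadmap of Theoretical Results.** Theorem 3.1 is the main lower bound, and Theorems 3.2 and 3.3 match it. Theorems 3.4–3.6 treat unrestricted weights. Section 4 combines them into three regimes.

**Related Work.** Appendix A compares these results with earlier ones and credits the tools we borrow.

## 2 Preliminaries

**Notation.** The input is $X=[x_1,\dots,x_n]\in[-1,1]^{d\times n}$ with $n\ge2$. We also view it as a vector $x\in\mathbb R^D$, where $D=dn$. Put
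$$\Omega_r=[-r,r]^D,\qquad \mathbb D_r=\{z\in\mathbb C^D:\|z\|_\infty<r\}.$$
The *density* of a subset of $\Omega_r$ is its relative volume. The $L_1$ norm uses the uniform probability measure on $\Omega_1$, and the norm of a matrix is its largest absolute entry. We write $\lg=\log_2$ and $\sigma(t)=1/(1+e^{-t})$. In error and weight bounds, implicit constants depend on the target, $n$ and $H$.

**Definition 2.1 (Attention Network).** A *network with $H$ heads* keeps a state, initially $X$. Each head in turn forms matrices $Q,K,V$ with $n$ columns, whose entries are arbitrary affine functions of the state. It appends $V\,\mathrm{Softmax}(K^\top Q)$ to the state, where softmax acts on columns. The output is an affine function of the final state.

The *weight* of the network is the sum of the absolute values of all coefficients of these affine functions. The network has *one layer* if all $Q,K,V$ depend only on $X$.

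Here $H$ counts heads over all layers. The definition allows any width, residual connections, positional encodings, and linear maps that mix tokens, including the matrices $W_O$ of [1]. Our lower bounds hold in this generality.

Our constructions use only *plain* networks. In these, each layer maps $Z$ to the sum of its head outputs, and each of $Q,K,V$ has the form $WZ+P$. This is the token-wise model of [1, Theorem 3.2], with embedding $Z\mapsto[Z;I_n]$.

**Definition 2.2 (ReLU Layer).** A *ReLU layer of width $m$* is a map
$$f(X)_{:,i}=\sum_{a=1}^m u_a\,\mathrm{ReLU}(z_a(x_i)).$$
The vectors $u_a$ are nonzero. The $z_a$ are nonconstant affine forms, scaled so that $|z_a|\le1$ on $[-1,1]^d$.

The *crossing number* $s$ is the largest number of forms that vanish at one point of $[-1,1]^d$. We assume $s\ge1$. The layer is *regular* if some $s$ forms with independent gradients vanish at an interior point.

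Layers in general position are regular and have $s\le\min(m,d)$. The entrywise ReLU on $[-1,1]^{m\times n}$ is regular with $s=m$. The truncated linear function of [1] is a constant plus a difference of two ReLUs, so it is also covered.

Let $E_H(f;B)$ be the infimum of the uniform error over networks with $H$ heads and weight at most $B$. Let $H^*(f)$ be the least $H$ for which $E_H(f;B)\le B^{-\Omega(1)}$ as $B\to\infty$.

## 3 Main Theory

### 3.1 Beating the Hardmax Count Requires Exponential Weights

With hardmax in place of softmax, $H$ heads have at most $n^{nH}$ selection patterns away from ties, and each pattern gives an affine map. Softmax networks can converge to functions with many more pieces (Theorem 3.4). Our main result says that they can do so only very slowly.

We say that *$N$ pieces of $f$ meet at $x_0$* if there are distinct affine functions $\ell_1,\dots,\ell_N$ and nonempty open cones $\Gamma_1,\dots,\Gamma_N$ with vertex $x_0$ such that $f=\ell_a$ on $\Gamma_a$ near $x_0$.

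**Theorem 3.1 (Lower Bound at Every Depth).** Let $f:\Omega_1\to\mathbb R$ be continuous, and suppose that more than $n^{nH}$ pieces of $f$ meet at an interior point. There is $C=C(f,n,H)$ such that, for all $B\ge3$, every network $F$ with $H$ heads and weight at most $B$ satisfies
$$\|F-f\|_{L_1}\ge(\log B)^{-C}.$$

**Corollary 3.1.1 (ReLU Layers).** Let $f$ be a regular ReLU layer and let $H<s/\lg n$. For small $\epsilon$, reaching $L_1$ error $\epsilon$ requires weight at least $\exp(\epsilon^{-1/C})$. In particular, $H^*(f)\ge s/\lg n$.

*Proof Sketch.* We zoom in on the meeting point.

**Step 1: Two Kinds of Scores.** At a given scale, a score difference is harmless if it is nearly constant on a complex neighborhood, or very large on most of the real neighborhood.

**Step 2: A Good Scale.** Whenever a difference is neither, the logarithm of its maximum shrinks by a constant factor at the next scale. This logarithm starts at $O(\log B)$, so only $O(\log\log B)$ scales are affected.

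**Step 3: Counting.** At any other scale, the network follows one of at most $n^{nH}$ holomorphic functions at most points. Two pieces of $f$ must share one of these functions, which forces an error.

The full proof is in Appendix C.1. ∎

### 3.2 Polynomial Weights Attain $\log_2 n$ ReLUs per Head

For $n\ge4$, let $\kappa(n)$ be the largest integer $\kappa$ with $(\kappa+1)2^\kappa\le n$. Thus $\kappa(n)=\lg n-\lg\lg n+O(1)$.

**Theorem 3.2 (One-Layer Construction).** For $n\ge4$, every ReLU layer of width $m$ is approximated by a plain one-layer network with $\lceil m/\kappa(n)\rceil$ heads, weight at most $B$, and uniform error $O(1/B)$.

Theorem 3.1 counts only pieces that meet at one point. The next theorem shows that this is the right quantity.

**Theorem 3.3 (The Crossing Number Sets the Threshold).** Every ReLU layer is approximated by a plain ten-layer network with at most
$$\Big\lceil \frac{s}{\lfloor\lg n\rfloor}\Big\rceil+10\Big\lceil\frac{7ms}{n-1}\Big\rceil$$
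heads, weight at most $B$, and uniform error $B^{-\Omega(1)}$. Consequently, if $f$ is regular and $n>7ms$, then
$$\Big\lceil\frac{s}{\lg n}\Big\rceil\le H^*(f)\le\Big\lceil\frac{s}{\lfloor\lg n\rfloor}\Big\rceil+10 .$$

*Proof Sketch.* Exponentials suffice to find the sign of a form that is far from zero. At most $s$ forms are near zero. We route them continuously into $s$ slots and apply sharp sigmoids only to the slots. Appendix C.2 proves both theorems. ∎

### 3.3 Exponential Weights Attain $\Theta(n)$ ReLUs per Head

**Theorem 3.4 (Two Layers Break the Threshold).** Every ReLU layer of width $m$ is approximated by a plain two-layer network with $\lceil 2m/(n-1)\rceil$ heads per layer, weight at most $B$, and uniform error $O(1/\log B)$.

So the weight bound in Corollary 3.1.1 has the correct form. The next two results show that the second layer is necessary and that the head count has the optimal order.

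**Theorem 3.5 (One Layer Cannot Break It).** Suppose a continuous $f:\Omega_1\to\mathbb R$ agrees with more than $n^{nH}$ distinct affine functions on nonempty open sets. Then $f$ has positive $L_1$ distance from the set of all one-layer networks with $H$ heads.

**Theorem 3.6 (A Limit for All Weights).** Every network $F$ with $H$ heads on $[-1,1]^{m\times n}$ satisfies
$$\sup_X\|F(X)-\mathrm{ReLU}(X)\|_\infty\ge\frac1{4\sqrt3}\Big(1-\sqrt{10(n-1)H/m}\Big).$$

Appendices C.3–C.5 contain the proofs.

## 4 Three Regimes for the Entrywise ReLU

**Corollary 4.1.** Fix $m$, $H$ and $n\ge4$, and let $f$ be the entrywise ReLU on $[-1,1]^{m\times n}$. As $B\to\infty$, the following hold.

| Number of heads | Optimal error $E_H(f;B)$ |
|---|---|
| $H<m/(10(n-1))$ | $\Theta(1)$ |
| $2\lceil 2m/(n-1)\rceil\le H<m/\lg n$ | $(\log B)^{-\Theta(1)}$ |
| $H\ge\lceil m/\kappa(n)\rceil$ | $B^{-\Theta(1)}$ |

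The proof is in Appendix C.6. For example, take $m=4096$ and $n=2^{15}$. Two heads reach any accuracy, while $274\le H^*(f)\le373$.

## 5 Discussion and Conclusion

Hu et al. [1] treat softmax as a selector. Near a point where many kinks meet, that view is complete unless the weights are exponentially large in a power of $1/\epsilon$. Depth, width and data-dependent values add nothing to the $\log_2 n$ binary choices that a head makes per token.

**Limitation and Future Work.** Our rates concern a fixed number of heads as the error tends to zero. The exponent $C$ from our proof is exponentially large in $n^2H$, and we do not determine its best value. The exponent in Theorem 3.3 depends on how close the layer comes to having $s+1$ kinks through a point. Theorem 3.6 bounds only the uniform error. Our model has no layer normalization, and our constructions use unmasked attention.

## Appendix A: Related Work

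**Attention in Place of ReLUs.** The closest works are [1] and [2]. Both give constructions, and both spend at least one head per neuron. We take from [1] the use of positional encodings to store anchors.

Usami et al. [3] use $2^q$ anchors to compute $q$ sigmoids in one head, and they merge parallel heads by a product expansion. We use both devices. They also prove a product lower bound for one layer with constant keys and values. That bound concerns exact representation, or approximation on all of $\mathbb R^d$. Theorems 3.1 and 3.5 treat piecewise linear targets on a bounded domain and allow data-dependent keys and values. Theorem 3.1 also allows any depth.

**Lower Bounds and Weight Size.** Head lower bounds for a single layer are known for nearest-neighbor retrieval [4] and for parity [5, 6]. Li et al. [7] study the power of large weights in sigmoid circuits on Boolean inputs. We know of no earlier head threshold separating polynomial from exponential weights at every depth.

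**Tools.** Counting pieces by selection patterns is standard for piecewise linear networks [8]. That attention is linear once its patterns are frozen is emphasized in [9]. Lemma B.2 is a form of the classical two-constants theorem [10]. Cancelling a softmax denominator with a dominant sink is a familiar device, as is obtaining polynomials from finite differences [11]. The function $t\exp(-e^{-t})$ is the Gompertz linear unit [12]. We also use curve selection [13] and Gromov's waist theorem [14].

## Appendix B: Additional Theoretical Results

Fix a network with $H$ heads and weight at most $B$, where $B\ge3$. Put $k=nH$ and $M=(3B)^{2H+2}$. List the $k$ columns of its attention matrices in order of evaluation, and replace them by free variables $\pi_1,\dots,\pi_k\in\mathbb C^n$.

**Lemma B.1 (Frozen Attention).** The score vector of column $g$ is a real polynomial map $S_g(x,\pi_1,\dots,\pi_{g-1})$. The output is a real polynomial map $\Phi(x,\pi)$ that is affine in $x$. Each entry $P$ of these maps satisfies:

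1. $|P|\le M$ at complex points with $\|x\|_\infty\le1$ and all $\|\pi_g\|_1\le3$.
2. $|P(x,\pi)-P(x,\pi')|\le M\max_g\|\pi_g-\pi'_g\|_1$ for $x\in\Omega_1$ and probability vectors $\pi_g,\pi_g'$.

*Proof.* By induction, the state after $h$ heads is polynomial and affine in $x$. Its entries are at most $(3B)^h$ on the set in (1). A score is at most the product of the $\ell_1$ norms of a key and a query, which gives (1).

For (2), let the maximum be $\delta\in(0,2]$. The polynomial $t\mapsto P(x,\pi+t(\pi'-\pi))-P(x,\pi)$ vanishes at $0$ and is at most $2M$ in modulus for $|t|\le2/\delta$. Apply the Schwarz lemma at $t=1$. ∎

**Lemma B.2 (Propagation of Smallness).** For each $D$ and $\eta\in(0,1)$ there is $\alpha\in(0,1)$ with the following property. Let $\varphi$ be holomorphic on $\mathbb D_r$ with $|\varphi|\le A$. If $|\varphi|\le\mu$ on a set of density at least $\eta$ in $\Omega_{r/4}$, where $0<\mu\le A$, then
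$$|\varphi|\le\mu^\alpha A^{1-\alpha}\quad\text{on }\mathbb D_{r/4}.$$

*Proof.* Rescale so that $r=A=1$. First let $D=1$. The compact set $E=\{t\in[-\frac14,\frac14]:|\varphi(t)|\le\mu\}$ has length at least $\eta/2$. Put
$$U(z)=\int_E\log\Big|\frac{1-tz}{z-t}\Big|\,dt .$$
This function is continuous on the closed unit disc, harmonic off $E$, and zero on the unit circle. It satisfies $U\le\int_{-1/4}^{1/4}\log(2/|t|)\,dt<2$. For $|z|\le\frac14$ it satisfies $U\ge\frac\eta2\log\frac{15}8\ge\frac\eta4$.

The function $\log|\varphi|+\frac12U\log(1/\mu)$ is subharmonic off $E$. Its upper limits at $E$ and at the circle are at most $0$. The maximum principle gives $|\varphi(z)|\le\mu^{\eta/8}$ for $|z|\le\frac14$.

Now let $D>1$. By Fubini's theorem, a set of $x'\in[-\frac14,\frac14]^{D-1}$ of density at least $\eta/2$ has slices of density at least $\eta/2$. For these $x'$ and all $|z_D|\le\frac14$, the first case gives $|\varphi(x',z_D)|\le\mu^{\eta/16}$. Fix $z_D$ and apply induction in the other variables. ∎

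**Anchor Heads.** Let $y_1,\dots,y_p$ be affine forms of a token, with $p\le n$, and let $v_1,\dots,v_p$ be vectors. One plain head outputs
$$\sum_j v_je^{y_j}\Big/\sum_je^{y_j}\tag{B.1}$$
at every token. For $p=n$, take $K=I_n$ and $V=[v_1,\dots,v_n]$, and let $Q_{ji}$ be $y_j$ evaluated at token $i$. For $p<n$, use $n-p+1$ copies of the last anchor and lower its score by $\log(n-p+1)$.

**Lemma B.3 (Simulating Circuits).** Consider layered circuits on $[-1,1]^d$ of a fixed shape, indexed by $\lambda\ge3$. Each unit takes affine forms $y,y'$ of the previous layer and returns $y$, $e^y$, $yy'$ or $\sigma(y)$. The output is affine in the last layer. Suppose all coefficients and all unit values are at most $\lambda^{O(1)}$ in absolute value.

Then a plain network of the same depth and weight $\lambda^{O(1)}$ approximates the circuit at every token to within $1/\lambda$. A layer with $q$ sigmoids and $w$ other units, counting each product three times, uses $\lceil q/\lfloor\lg n\rfloor\rceil+\lceil w/(n-1)\rceil$ heads.

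*Proof.* For $q\le\lg n$ sigmoids, use anchors $b\in\{0,1\}^q$ with scores $\sum_ab_ay_a$ and values $b$. Then (B.1) equals $(\sigma(y_a))_a$.

For at most $n-1$ exponentials with $y_j\le Y$, give anchor $j$ score $y_j$ and value $e^R$ times the $j$th basis vector. Add a sink with score $R$ and value $0$. Coordinate $j$ of (B.1) is then
$$\frac{e^{y_j}}{1+e^{-R}\sum_ie^{y_i}},$$
which is within $ne^{2Y-R}$ of $e^{y_j}$.

For copies and products, use $|(e^{\delta y}-1)/\delta-y|\le\delta y^2$, valid when $|\delta y|\le1$. The product $(e^{\delta y}-1)(e^{\delta y'}-1)/\delta^2$ is an affine combination of three exponentials. Affine combinations of head outputs can be absorbed into the values.

Choose a constant $A$ such that moving a layer's input by at most $\lambda^{-A}$ moves each form by at most $1$. On this neighborhood of the exact inputs, arguments of exponentials are at most $O(\log\lambda)$. The exact layer amplifies displacements by at most $\lambda^{A'}$, for a constant $A'$.

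For any constant $A''$, the constructions above simulate the layer on this neighborhood to within $\lambda^{-A''}$, with weight $\lambda^{O(1)}$. The accumulated errors satisfy $\epsilon_\ell\le\lambda^{A'}\epsilon_{\ell-1}+\lambda^{-A''}$. A large enough $A''$ keeps them below $\lambda^{-A}$ and makes the output error at most $1/\lambda$. ∎

The last lemma uses two standard facts [13]. Bounded subanalytic sets are closed under finite unions, differences and projections. Also, if $a$ is in the closure of a subanalytic set $Y$, there is a real-analytic curve $c$ on $(-1,1)$ with $c(0)=a$ and $c((0,1))\subset Y$.

**Lemma B.4 (Doubling).** Fix $p,D,R$. Let $G=\sum_{i=1}^pw_ie^{\rho_i}$, where the $w_i$ are real affine functions and the $\rho_i$ are polynomials of degree at most two with coefficients in $[-R,R]$. Then
$$\sup_{\mathbb D_2}|G|\le C(p,D,R)\sup_{\mathbb D_1}|G|.$$

*Proof.* By homogeneity, the coefficient vector $\theta$ may be restricted to a compact box. The functions $M_j(\theta)=\sup_{\mathbb D_j}|G_\theta|$ are bounded and subanalytic.

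If the claim fails, the set $\{(\theta,u):0<u<1,\ M_1(\theta)<uM_2(\theta)\}$ has a limit point with $u=0$. Select an analytic curve $(\theta(t),u(t))$ from that point into the set. Since $G_{\theta(t)}\not\equiv0$ for $t>0$, Taylor expansion gives
$$G_{\theta(t)}=t^a\big(G_*+O(t)\big)$$
uniformly on $\mathbb D_2$, for some integer $a\ge0$ and nonzero entire function $G_*$. So $M_1/M_2$ has a positive limit along the curve. This contradicts $u(t)\to0$. ∎

## Appendix C: Proofs of Main Text

### C.1 Proof of Theorem 3.1 and Corollary 3.1.1

It suffices to treat large $B$, since the class of networks grows with $B$. Restrict to a small cube around the meeting point and rescale it to $\Omega_1$. This does not increase the weight, and it multiplies the $L_1$ error by at most a constant. So we may assume that the cones have vertex $0$ and that $f=\ell_a$ on $\Gamma_a\cap\Omega_1$.

Let $v>0$ be the least density of these cones, which is the same in every $\Omega_r$. Set
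$$J=(k+1)n^22^{nk},\qquad \eta=\frac v{4J},\qquad \Lambda=\log\big(2n(2M)^{k+1}B\big)+\|f\|_\infty+2 .$$
Then $\Lambda=\Theta(\log B)$. Let $\alpha$ come from Lemma B.2.

**Step 1: Branches.** A *branch* is a sequence $\tau=(T_1,\dots,T_g)$ of nonempty subsets of $[n]$, where $0\le g\le k$. Define $\pi^\tau_1(x),\dots,\pi^\tau_g(x)$ by running the network with the $j$th softmax restricted to $T_j$.

If $g<k$, put $S^\tau=S_{g+1}(x,\pi^\tau(x))$. The *test functions* of $\tau$ are the differences $S^\tau_i-S^\tau_j$ of its entries. If $g=k$, the only test function is $F^\tau=\Phi(x,\pi^\tau(x))$. There are at most $J$ test functions over all branches.

A test function $\varphi$ is *flat at scale $r\le1$* if it extends holomorphically from $(-r,r)^D$ to $\mathbb D_r$ and satisfies $|\varphi(z)-\varphi(0)|\le1/n$ there.

We define the branches *active at $r$* recursively. The empty branch is active. Given an active $\tau$ of length less than $k$, join $i,j\in[n]$ when $S^\tau_i-S^\tau_j$ is flat at $r$. Declare $(\tau,T)$ active for each connected component $T$ of this graph. Thus at most $n^k$ branches of length $k$ are active at $r$.

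We claim that, for active $\tau$, every $\pi^\tau_g$ extends holomorphically to $\mathbb D_r$ with $\ell_1$ norm at most $2$. Assume this for $\tau$, so that $S^\tau$ extends too. Take a component $T$ and fix $j\in T$. For $i\in T$, the difference $S_i^\tau-S_j^\tau$ is a sum of fewer than $n$ flat functions and is real at $0$. Its imaginary part therefore has modulus at most $1$. Since $\cos1>\frac12$,
$$\mathrm{Re}\sum_{i\in T}e^{S_i^\tau-S_j^\tau}\ge\frac12\sum_{i\in T}\big|e^{S_i^\tau-S_j^\tau}\big| .$$
This proves the claim for $(\tau,T)$. By Lemma B.1, every test function of an active branch is holomorphic on $\mathbb D_r$ and bounded there by $2M$.

**Step 2: A Good Scale.** Consider the scales $r=4^{-t}$ for $t=0,1,\dots$. Call a test function $\varphi$ *undecided at $r$* if all three of the following hold:

- its branch is active at $r$;
- it is not flat at $r$;
- the set $\{|\varphi|\le\Lambda\}$ has density at least $\eta$ in $\Omega_{r/4}$.

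Fix $\varphi$, and let $r_1>r_2>\cdots$ be the scales at which it is undecided. For $r\le r_1$, put
$$u(r)=\max\Big\{0,\ \log\big(\sup_{\mathbb D_r}|\varphi|/\Lambda\big)\Big\}.$$
Step 1 gives $u(r_1)\le\log(2M)\le\Lambda$. Lemma B.2 gives
$$u(r_{a+1})\le u(r_a/4)\le(1-\alpha)u(r_a).$$

If the list reaches the index $a=1+\lceil\alpha^{-1}\log\Lambda\rceil$, then $u(r_a)\le1$. The Schwarz lemma then gives $|\varphi(z)-\varphi(0)|\le2e\Lambda\|z\|_\infty/r_a$ on $\mathbb D_{r_a}$. So $\varphi$ is flat at every $r\le r_a/(2en\Lambda)$.

Hence $\varphi$ is undecided at only $O(\log\Lambda)$ scales. There are at most $J$ test functions, so some scale
$$r\ge\Lambda^{-O(1)}\tag{C.1}$$
has no undecided test function. Fix this $r$.

**Step 3: The Network Follows an Active Branch.** Call $x\in\Omega_{r/4}$ *exceptional* if $|\varphi(x)|\le\Lambda$ for some non-flat test function $\varphi$ of an active branch. Exceptional points have density at most $J\eta=v/4$.

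To any other $x$ we assign an active branch of length $k$. Given the prefix $\tau$, choose $j$ maximizing $S^\tau_j(x)$, and append the component $T$ containing $j$. For $i\notin T$, the difference $S_i^\tau-S_j^\tau$ is not flat, so $S^\tau_i(x)<S^\tau_j(x)-\Lambda$. Restricting the softmax to $T$ therefore changes it by at most $2ne^{-\Lambda}$ in $\ell_1$.

Let $\Delta_g$ be the largest $\ell_1$ distance between the true attention columns and those of the branch, among the first $g$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Lemma B.1 thus gives $\Delta_g\le2M\Delta_{g-1}+2ne^{-\Lambda}$, with $\Delta_0=0$. The assigned branch $\tau$ satisfies
$$|F(x)-F^\tau(x)|\le M\Delta_k\le2n(2M)^{k+1}e^{-\Lambda}\le1/B.\tag{C.2}$$

**Step 4: Two Pieces Share a Branch.** Let $\epsilon=\|F-f\|_{L_1}$ and
$$\delta=\frac4v\Big(\frac4r\Big)^D\epsilon+\frac1B .$$
By Markov's inequality, $|F-f|\le\delta-1/B$ outside a set of density at most $v/4$ in $\Omega_{r/4}$. Remove this set and the exceptional points. Each cone retains density at least $v/2$. So in each cone, some branch is assigned to a set of density at least $v/(2n^k)\ge\eta$.

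There are more than $n^k$ cones, so two of them use the same branch $\tau$ in this way. Let $\ell\ne\ell'$ be their affine functions. By (C.2), each of $|F^\tau-\ell|$ and $|F^\tau-\ell'|$ is at most $\delta$ on a set of density at least $\eta$.

Suppose $\delta\le1$. Then $|F^\tau|\le\|f\|_\infty+1\le\Lambda$ at a non-exceptional point, so $F^\tau$ is flat. It follows that $|F^\tau|\le\|f\|_\infty+2$ on $\mathbb D_r$. Apply Lemma B.2 to $F^\tau-\ell$ and to $F^\tau-\ell'$. This gives $|\ell-\ell'|=O(\delta^\alpha)$ on $\mathbb D_{r/4}$. The supremum of $|\ell-\ell'|$ there is $\Omega(r)$, so
$$\delta=\Omega(r^{1/\alpha}).$$
This bound also holds when $\delta>1$.

By (C.1), the term $1/B$ in $\delta$ is negligible compared with $r^{1/\alpha}$. Therefore
$$\epsilon=\Omega(r^{D+1/\alpha})\ge(\log B)^{-O(1)},$$
which proves the theorem.

**The Corollary.** Choose $\theta$ with $\theta^\top u_a\ne0$ for all $a$ and $\|\theta\|_1\le1/n$. Apply the readout $Y\mapsto\sum_i\theta^\top Y_{:,i}$ to the target and to the network. Neither the weight nor the error increases.

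Place every token at the interior point where $s$ independent forms vanish. No other form vanishes there, by the definition of $s$. The $2^{sn}$ sign patterns give nonempty open cones. By independence, the scalar target has a different gradient on each. Finally, $H<s/\lg n$ means $n^{nH}<2^{sn}$. ∎

### C.2 Proofs of Theorems 3.2 and 3.3

**Theorem 3.2.** Give one head to each group of $\kappa\le\kappa(n)$ neurons. Label the group $1,\dots,\kappa$ and put $z_0=0$. Use anchors $(b,j)\in\{0,1\}^\kappa\times\{0,\dots,\kappa\}$ with
$$\text{score}=\lambda\sum_ab_az_a+\frac{z_j}\lambda,\qquad
\text{value}=(\kappa+1)\lambda\sum_au_ab_a(\mathbf 1_{j=a}-\mathbf 1_{j=0}).$$
Under the softmax distribution, the bits $b_a$ and the index $j$ are independent. So (B.1) equals
$$\sum_au_a\,\sigma(\lambda z_a)\,\frac{\lambda(e^{z_a/\lambda}-1)}{\frac1{\kappa+1}\sum_je^{z_j/\lambda}}
=\sum_au_az_a\sigma(\lambda z_a)+O(1/\lambda).$$
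Also $|z\sigma(\lambda z)-\mathrm{ReLU}(z)|\le|z|e^{-\lambda|z|}\le1/\lambda$. The weight is $O(\lambda)$. ∎

The next two constructions use the increasing function $\psi_\beta(t)=\exp(-e^{-\beta t})$, with values in $(0,1)$. The inequalities $1-e^{-u}\le u$ and $e^u\ge u$ give
$$|\psi_\beta(t)-\mathbf 1_{t>0}|\le e^{-\beta|t|}.\tag{C.3}$$

**Theorem 3.3.** By compactness, there is $0<\gamma\le1/(12(s+1))$ such that at most $s$ of the numbers $|z_a|$ are below $3\gamma$ at any point of $[-1,1]^d$. Let $\lambda$ be large, and put $\psi=\psi_\beta$ with $\beta=\gamma^{-1}\log\lambda$. Then $\psi(t)$ is within $1/\lambda$ of $\mathbf 1_{t>0}$ whenever $|t|\ge\gamma$.

Put $p_j=js/(s+1)$ for $j\in[s]$. For $a\in[m]$ and $j\in[s]$, define
$$
\begin{aligned}
\omega_a&=\psi(z_a+2\gamma)-\psi(z_a-2\gamma), & c_a&=\omega_1+\dots+\omega_a,\quad c_0=0,\\
R_{ja}&=\psi(c_a-p_j)-\psi(c_{a-1}-p_j), & y_j&=\textstyle\sum_aR_{ja}z_a,\\
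W_{ja}&=\psi(c_a-p_j-2\gamma)\,\psi(p_j-c_{a-1}-2\gamma), & b_j&=2\sigma(\lambda y_j)-1,\\
v_a&=2z_a+2\textstyle\sum_jW_{ja}b_j .
\end{aligned}
$$
The circuit outputs $\sum_au_az_a\psi(v_a)$. Informally, form $a$ occupies the interval $[c_{a-1},c_a]$, and slot $j$ reads the form that covers $p_j$. The factor $W_{ja}$ discounts readings near an endpoint.

**Claim 1.** *If $W_{ja}>1/\lambda$, then $|y_j-z_a|\le4/\lambda$.*

Both factors of $W_{ja}$ exceed $1/\lambda$, so both of their arguments exceed $-\gamma$. Thus $c_{a-1}+\gamma<p_j<c_a-\gamma$, which gives $R_{ja}\ge1-2/\lambda$. The numbers $R_{j1},\dots,R_{jm}$ are nonnegative, and their sum telescopes to at most $1$. The claim follows because every form is bounded by $1$.

**Claim 2.** *If $|z_a|\le\gamma$, then $W_{ja}\ge\frac12$ for some $j$.*

We have $\omega_a\ge1-2/\lambda$ and $c_m\le s+m/\lambda$. For large $\lambda$, the interval $[c_{a-1}+3\gamma,c_a-3\gamma]$ lies in $(0,s)$. Its length is at least $1-2/\lambda-6\gamma\ge s/(s+1)$. It therefore contains some $p_j$, and then $W_{ja}\ge(1-1/\lambda)^2\ge\frac12$.

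**Error.** If $|z_a|<6/\lambda$, then $z_a\psi(v_a)$ is within $6/\lambda$ of $\mathrm{ReLU}(z_a)$.

Otherwise, Claim 1 gives $\mathrm{sign}(z_a)\,b_j\ge2\sigma(2)-1\ge\frac12$ whenever $W_{ja}>1/\lambda$. The remaining slots contribute at most $s/\lambda$ in absolute value to $\sum_jW_{ja}b_j$. Using Claim 2 when $|z_a|\le\gamma$, we obtain
$$\mathrm{sign}(z_a)\,v_a\ge2\big(\min\{\gamma,\tfrac14\}-s/\lambda\big)\ge\gamma .$$
So in this case the error for neuron $a$ is at most $1/\lambda$.

**Head Count.** Each evaluation of $\psi$ takes two layers of exponentials. We use the following schedule, copying $z_a$ and $W_{ja}$ forward as needed.

| Layers | Units |
|---|---|
| 1–2 | the values of $\psi$ in $\omega_a$ |
| 3–4 | the values of $\psi$ in $R_{ja}$ and $W_{ja}$ |
| 5 | the products $R_{ja}z_a$ and $W_{ja}$ |
| 6 | the $s$ sigmoids |
| 7 | the products $W_{ja}b_j$ |
| 8–9 | $\psi(v_a)$ |
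| 10 | the products $z_a\psi(v_a)$ |

Every layer has $w\le7ms$. All arguments of $\psi$ are $O(1)$, so all unit values are at most $\lambda^{O(1)}$. Lemma B.3 gives the network, and Corollary 3.1.1 gives the lower bound on $H^*$. ∎

### C.3 Proof of Theorem 3.4

Put $\beta=\log\lambda$. The first layer computes $z_a$ and $\xi_a=e^{-\beta z_a}\le\lambda$. The second computes $e^{-\xi_a+z_a/\beta}$ and $e^{-\xi_a}$. By (C.3),
$$\beta\big(e^{-\xi_a+z_a/\beta}-e^{-\xi_a}\big)=\beta(e^{z_a/\beta}-1)\,\psi_\beta(z_a)$$
is within $1/\beta+|z_a|e^{-\beta|z_a|}\le2/\beta$ of $\mathrm{ReLU}(z_a)$.

Each layer has $w=2m$ and no sigmoids. Lemma B.3 gives weight $\lambda^{O(1)}$ and error $O(1/\log\lambda)$. ∎

### C.4 Proof of Theorem 3.5

Take the product of the $k$ attention distributions. This writes a one-layer network as
$$F=\sum_{i=1}^pv_ie^{y_i}\Big/\sum_{i=1}^pe^{y_i},\qquad p=n^k,$$
with $v_i$ affine and $y_i$ polynomial of degree at most two.

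Suppose a sequence of such networks converges to $f$ in $L_1$. We suppress the sequence index and pass to subsequences finitely many times. In particular, assume convergence almost everywhere. We use the following fact.

$(*)$ *A sequence of polynomials of degree at most two has a subsequence that either converges coefficientwise, or tends to $+\infty$ or $-\infty$ at almost every point.*

Indeed, if the coefficients are unbounded, divide by their norm and pass to a nonzero limit polynomial.

**Step 1: Denominators.** Apply $(*)$ to all differences $y_i-y_j$. Let $U_j$ be the set of points where $y_j$ is a largest score infinitely often. These $p$ sets cover $\Omega_1$.

Fix $j$. Almost everywhere on $U_j$, the divergent differences $y_i-y_j$ tend to $-\infty$. So $\sum_ie^{y_i-y_j}$ converges there to a single positive real-analytic function. Hence the numerator $N=\sum_iv_ie^{y_i-y_j}$ has a finite limit almost everywhere on $U_j$.

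**Step 2: Numerators.** We may assume that the nonconstant coefficients of each $y_i-y_{i'}$ either stay bounded or tend to infinity in norm. Group $i$ with $i'$ in the first case. This is an equivalence relation.

Each class contributes a term $e^qG$ to $N$. Here $q$ is a polynomial of degree at most two, and $G$ is as in Lemma B.4 with a fixed $R$. Along a subsequence, discard the classes with $G\equiv0$. For the others, change the constant term of $q$ so that $\sup_{\mathbb D_1}|G|=1$.

By Lemma B.4 and Montel's theorem, we may assume that each $G$ converges locally uniformly on $\mathbb D_2$. The limit is a nonzero holomorphic function, so it is nonzero almost everywhere on $\Omega_1$.

Apply $(*)$ to each $q$ and to their pairwise differences. The differences cannot converge. So at almost every point one class dominates, meaning that the ratio of every other term to its term tends to $0$. Almost everywhere on $U_j$, the sequence $N$ is bounded, so no $q$ tends to $+\infty$ there. Only classes with convergent $q$ contribute to the limit of $N$, and which classes these are does not depend on the point.

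**Step 3: Counting.** Thus $f$ agrees almost everywhere on $U_j$ with one real-analytic function on $(-2,2)^D$. Such a function cannot agree with two distinct affine functions on sets of positive measure. Each affine piece of $f$ meets some $U_j$ in positive measure. So $f$ has at most $p$ pieces, a contradiction. ∎

### C.5 Proof of Theorem 3.6

We use the Gaussian waist theorem [14].

*Let $1\le q\le D$, and let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^D$ and $\mathbb R^q$. Every continuous map $\mathbb R^D\to\mathbb R^q$ has a fiber $Y$ such that $\Pr[\mathrm{dist}(\xi,Y)\le t]\ge\Pr[\|\xi'\|_2\le t]$ for all $t>0$.*

In particular, $\mathbb E\,\mathrm{dist}(\xi,Y)^2\le q$. This is also trivially true for $q=0$.

Put $D=mn$ and $q=n(n-1)H$. We may assume $q<D$, since otherwise the claimed bound is negative. The map $T(\xi)=(\mathrm{erf}(\xi_i/\sqrt2))_i$ is $\sqrt{2/\pi}$-Lipschitz, and $T(\xi)$ is uniform on $\Omega_1$.

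Apply the waist theorem to the first $n-1$ entries of all attention columns at the input $T(\xi)$. On $T(Y)$ all attention matrices are constant. By Lemma B.1, $F$ agrees there with an affine map $A$.

Let
$$G(x)=(x,\,4\,\mathrm{ReLU}(x)-2x)=(x,2|x|)\in\mathbb R^{2D}.$$
This map is $\sqrt5$-Lipschitz, and $G(T(\xi))$ has covariance $I/3$. Its mean squared distance from the $D$-dimensional affine subspace $\Pi=\{(y,4A(y)-2y):y\in\mathbb R^D\}$ is therefore at least $D/3$.

If the uniform error of $F$ is $\epsilon$, then $G(y)$ is within $4\epsilon\sqrt D$ of $\Pi$ for each $y\in T(Y)$. Hence
$$\mathrm{dist}(G(T(\xi)),\Pi)\le4\epsilon\sqrt D+\sqrt{10/\pi}\;\mathrm{dist}(\xi,Y).$$
Taking $L_2$ norms gives $\sqrt{D/3}\le4\epsilon\sqrt D+\sqrt{10q/\pi}$. The theorem follows from $30/\pi<10$ and $q/D=(n-1)H/m$. ∎

### C.6 Proof of Corollary 4.1

The first row follows from Theorem 3.6 and the zero network. The second follows from Corollary 3.1.1 and Theorem 3.4. Theorem 3.2 gives the upper bound in the third row. It remains to show $E_H(f;B)\ge B^{-O(1)}$.

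Suppose the first $g-1$ attention columns extend to $\mathbb D_r$, where $r\le1$, with $\ell_1$ norm at most $2$. By Lemma B.1 and the Schwarz lemma, all score differences of column $g$ are flat at scale $r/(4nM)$. As in Step 1 of Appendix C.1, column $g$ then extends to that smaller polydisc with the same bound.

So $F$ is holomorphic and bounded by $M$ on $\mathbb D_\rho$, where $\rho=(4nM)^{-k}$. Let $h(t)$ be the first output entry when the first input entry is $t$ and the others are $0$. The function $h(t)+h(-t)-2h(0)$ vanishes to second order at $0$. Its modulus is thus at most $4M|t|^2/\rho^2$.

For ReLU and $t>0$, the same second difference equals $t$. Taking $t=\rho^2/(8M)$ shows that the uniform error is at least $\rho^2/(64M)=B^{-O(1)}$. ∎
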